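\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\top}
\newcommand{\ep}{\varepsilon}
\newcommand{\eb}{\bar e_F}
\newcommand{\df}{\mathrm d_F}
\newcommand{\od}{\mathrm O(d)}
\newcommand{\odn}{\mathrm O(d)^{\otimes n}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\nf}[1]{\|#1\|_F}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[NS-RGS without leave-one-out]{NS-RGS without Leave-One-Out: A Short Convergence Proof for Orthogonal Group Synchronization}
\author{Claude}
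\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthogonal group synchronization asks for $n$ orthogonal matrices, given noisy observations of their pairwise ratios. Peng, Han, Chen and Huang proved that their Newton-Schulz based Riemannian gradient scheme (NS-RGS) converges linearly, up to the statistical error, at near-optimal noise levels. Their proof follows $n$ leave-one-out sequences through a five-part induction. We give a short proof that needs no such sequences. A single contraction inequality compares two runs with arbitrary noise matrices. It shows that at least half of the blocks of each iterate are well behaved, and permutation symmetry and Gaussian concentration turn ``half'' into ``all''. The same argument covers the spectral initialization. We recover the theorem in full, with smaller constants and under a slightly weaker noise condition.
\end{abstract}

\keywords{Group synchronization, orthogonal group, Riemannian optimization, Newton-Schulz iteration, concentration of measure}

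\maketitle

\section{Introduction}

\subsection{Group synchronization}
Let $Z_1,\dots,Z_n$ be unknown elements of the orthogonal group $\od$, where $n\ge2$. In \emph{orthogonal group synchronization} one observes the blocks $A_{ij}=Z_iZ_j^\T+\sigma W_{ij}$ of the matrix
\begin{equation}\label{eq:model}
A=ZZ^\T+\sigma W\in\R^{nd\times nd},\qquad Z=(Z_1;\dots;Z_n).
\end{equation}
Here $W$ is symmetric, $W_{ii}=0$, and the entries of the blocks $W_{ij}$ with $i<j$ are independent standard normal variables. The least squares estimator solves
\begin{equation}\label{eq:ls}
\min_{X_1,\dots,X_n\in\od}\ \sum_{i\ne j}\tfrac12\nf{X_iX_j^\T-A_{ij}}^2 .
\end{equation}

The NS-RGS algorithm of Peng, Han, Chen and Huang \cite{PHCH} applies Riemannian gradient descent to \eqref{eq:ls} and computes each retraction approximately, by a few Newton-Schulz steps. Its analysis needs every block of the iterate $X^t$ to be near the truth and every block of $\sigma WX^t/n$ to be small. Such bounds are easy to obtain on average over the blocks. The difficulty is to obtain them for all blocks at once, since $X^t$ depends on $W$. This paper gives a short way to pass from the average to the maximum.

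\subsection{Related work}
Zhong and Boumal \cite{ZB} resolved this difficulty for phase synchronization. They showed that the generalized power method is locally a contraction, and they compared its iterates with $n$ auxiliary sequences, each computed with one row and column of the noise deleted. Ling \cite{Ling} carried this leave-one-out method over to $\od$. The proof in \cite{PHCH} adapts it to inexact Riemannian gradient steps and refers to \cite{Ling} for the initialization. It is the only earlier proof of the NS-RGS theorem known to us.

Other techniques have been used at lower noise levels. Zhu, Li and So \cite{ZLS} analyze an exact Riemannian gradient method on $\mathrm{SO}(d)$ under deterministic conditions which, for Gaussian noise and fixed $d$, require $\sigma=O(n^{1/4})$. Zhang and Cui \cite{ZC} use Gaussian conditioning to study the randomly initialized power method on $\mathrm O(3)$ for $\sigma\le\sqrt n\,e^{-C\sqrt{\log n}}$. Their local analysis builds on \cite{Ling}.

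The closest precedent for our probabilistic step is the work of Koltchinskii and Xia \cite{KX}, who follow an approach of Koltchinskii and Lounici. They bound the entries of perturbed singular vectors by applying Gaussian concentration to a function that is Lipschitz on a likely set, and they locate its mean by a perturbation expansion. In our argument, symmetry takes the place of the expansion.

\subsection{Our contributions}
We reprove \cite[Theorem 3.1]{PHCH}. The proof is simpler in three ways.
\begin{itemize}
\item \emph{One recursion.} The global error, the blockwise error and the distance to the auxiliary sequences each have their own recursion in \cite{PHCH}. We use only Lemma~\ref{le:step}, which compares runs with two arbitrary noise matrices. The ground truth is the run with zero noise.
\item \emph{No decoupling.} The noise matrices for which block $i$ is badly behaved are far from those for which it is well behaved. By concentration, one of these two sets is very unlikely. By counting and symmetry, the first is at most twice as likely as the second. Hence the first is very unlikely (Lemma~\ref{le:symmetry}).
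\item \emph{No separate entrywise eigenvector analysis.} We treat the eigenvector matrix as the iterate of index $-1$. Lemma~\ref{le:symmetry} then controls its blocks using only the ordinary Davis-Kahan bound.
\end{itemize}
The local algebra behind Lemma~\ref{le:step} is a condensed form of computations in \cite{ZB,Ling,PHCH}. Apart from textbook facts, we quote only the Gaussian concentration inequality and the bound on the expected top eigenvalue of a GOE matrix.

\subsection{Notations}
We write $\|\cdot\|$ and $\nf{\cdot}$ for the operator and Frobenius norms, $\|\cdot\|_2$ for the Euclidean norm, and $\sigma_{\min}$ for the least singular value. A matrix $X\in\R^{nd\times d}$ has $d\times d$ blocks $X_1,\dots,X_n$, with average $\bar X=\frac1n\sum_iX_i$. If all blocks are orthogonal, we write $X\in\odn$; in that case $X^\T X=nI_d$. Errors are measured in the pseudometric
\[
\df(X,Y)=\min_{Q\in\od}\nf{X-YQ}.
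\]
The minimum is attained at an orthogonal polar factor $Q$ of $Y^\T X$, and for this $Q$ the matrix $(YQ)^\T X$ is symmetric.

\section{Algorithm and interpretation}

\subsection{The Newton-Schulz iteration}
If $M=O_1\Sigma O_2^\T$ is a singular value decomposition of $M\in\R^{d\times d}$, put $\sgn(M)=O_1O_2^\T$. Any choice is allowed when $M$ is singular. The Newton-Schulz approximation $\mathcal S(M)$ to $\sgn(M)$ is the result of applying
\[
S\mapsto\tfrac12S(3I_d-S^\T S)
\]
$T_s$ times, starting from $M$. On $\R^{nd\times d}$, both $\sgn$ and $\mathcal S$ act block by block.

\subsection{Riemannian gradient synchronization with inexact iteration}
For $M,G\in\R^{d\times d}$ let $\cP_M(G)=\frac12(G-MG^\T M)$. When $M\in\od$, this is the orthogonal projection onto the tangent space $\{MN:N^\T=-N\}$.

NS-RGS \cite[Algorithm 2]{PHCH} starts from $X^0=\sgn(Y)$, where the columns of $Y$ are the top $d$ eigenvectors of $A$. We normalize $Y^\T Y=nI_d$, which does not affect $X^0$. For $t\ge0$ it sets
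\begin{equation}\label{eq:alg}
G_i^t=\sum_{j\ne i}(X_i^t-A_{ij}X_j^t),\qquad
F_i^t=X_i^t-\mu\cP_{X_i^t}(G_i^t),\qquad
X^{t+1}=\mathcal S(F^t).
\end{equation}

\section{Main results}
Let $\tilde X^0=X^0$ and $\tilde X^{t+1}=\sgn(F^t)$. The retraction error at step $t$ is $e_F^t=\nf{X^t-\tilde X^t}$.

\begin{theorem}\label{th:main}
Fix $Z\in\odn$ and $0\le\eb\le10^{-4}$. Let $\mu=1/n$ and
\begin{equation}\label{eq:noise}
\sigma\le\frac{10^{-3}\sqrt n}{\max\{d,\,10\sqrt{\log n}\}}.
\end{equation}
With probability at least $1-2e^{-nd/4}-n^{-100}$, the following holds for all $0\le t\le n^{10}$. If $e_F^s\le\eb$ for every $s\le t$, then
\begin{equation}\label{eq:main}
\df(X^t,Z)\le2^{-t}\df(X^0,Z)+25\eb+6\sigma d .
\end{equation}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.1]{PHCH}, which assumes
\[
\sigma\le c_0\frac{\sqrt{n/d}}{\sqrt d+10\sqrt{\log n}}
\]
for a small constant $c_0$. The proof there takes $c_0\le1/1792$. For any $c_0\le10^{-3}$, this assumption implies both \eqref{eq:noise} and $\sigma d\le c_0\sqrt n$. So \eqref{eq:main} gives the bound of \cite{PHCH},
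\[
\df(X^t,Z)\le2^{-t}\df(X^0,Z)+56\eb+8c_0\sqrt n\qquad(0\le t\le n^{10}).
\]
Our failure probability is $O(n^{-10})$ uniformly in $d$, so it is within the $e^{-nd/2}+O(n^{-10})$ allowed there.
\end{remark}

\begin{remark}
As observed in \cite{PHCH}, the accuracy criterion is cheap to meet. On the event of the theorem, if the criterion holds up to step $t$, then \eqref{eq:near} below shows that each singular value $x$ of each $F_i^t$ satisfies $|1-x^2|\le1/9$. A Newton-Schulz step keeps $x$ positive and replaces $1-x^2$ by $(1-x^2)^2(4-x^2)/4$. Hence $e_F^{t+1}\le\sqrt{nd}\;9^{-2^{T_s}}$. By induction, the criterion holds throughout once this quantity is at most $\eb$.
\end{remark}

\section{Proofs}
The substitution $X_i\mapsto Z_i^\T X_i$, $W_{ij}\mapsto Z_i^\T W_{ij}Z_j$ commutes with the algorithm and preserves $\df$ and the law of $W$. We may therefore take $Z=(I_d;\dots;I_d)$.

Let $\mathbb W$ be the space of symmetric $nd\times nd$ matrices with zero diagonal blocks, and let
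\[
\Omega=\{W\in\mathbb W:\|W\|\le3\sqrt{nd}\},\qquad \ep=1/20 .
\]
To each $W\in\Omega$ we attach
\[
\Delta=\frac\sigma nW,\qquad C=\frac1nZZ^\T+\Delta,\qquad
\Phi_W(X)_i=X_i-\cP_{X_i}\big((X-CX)_i\big).
\]
Since $A_{ii}=I_d$ and $\mu=1/n$, the update \eqref{eq:alg} reads $F^t=\Phi_W(X^t)$. Primes will refer to a second noise matrix $W'\in\Omega$. We measure its distance from $W$ by
\[
\rho=\rho(W,W')=\max\big\{\nf{(\Delta-\Delta')V}:V\in\R^{nd\times d},\ V^\T V=nI_d\big\}.
\]
Every such $V$ has $\|V\|=\sqrt n$ and $\nf V=\sqrt{nd}$, so \eqref{eq:noise} gives
\begin{equation}\label{eq:rho}
\|\Delta\|\le\ep,\qquad
\rho(W,0)\le3\sigma d\le0.003\sqrt n,\qquad
\rho(W,W')\le\frac{\nf{W-W'}}{10^4\sqrt{\log n}} .
\end{equation}
The noise condition is used only through these inequalities.

\subsection{Error contraction}
For $X\in\R^{nd\times d}$ define $g(X,W)\in\R^n$ by
\[
g_i(X,W)=\nf{X_i-\bar X}+\nf{(\Delta X)_i}.
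\]
We call $X$ \emph{$W$-regular} if $g_i(X,W)\le\ep$ for all $i$. For $Q\in\od$ we have $g(XQ,W)=g(X,W)$ and $\Phi_W(XQ)=\Phi_W(X)Q$.

\begin{lemma}\label{le:step}
Let $W,W'\in\Omega$. Let $U,U'\in\odn$ be $W$-regular and $W'$-regular respectively, and let $\nf{X-U}\le\eb$ and $\nf{X'-U'}\le\eb$. Then
\[
\df\big(\sgn\Phi_W(X),\,\sgn\Phi_{W'}(X')\big)\le\tfrac12\df(U,U')+\rho+12\eb .
\]
\end{lemma}
\begin{proof}
The proof is a direct computation, given in Section~\ref{sec:appendix}.
\end{proof}

The lemma can be iterated for as long as regularity lasts. The next definition describes a run up to that point, allowing arbitrary retraction errors of size $\eb$.

\begin{definition}
Let $W\in\Omega$ and $t\ge-1$. A \emph{$t$-path for $W$} is a sequence $U^{-1},\dots,U^t$ in $\R^{nd\times d}$ such that:
\begin{enumerate}
\item the columns of $U^{-1}$ are top $d$ eigenvectors of $C$, with $(U^{-1})^\T U^{-1}=nI_d$, and $U^0=\sgn(U^{-1})$ if $t\ge0$;
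\item for $0\le s<t$, we have $U^{s+1}=\sgn\Phi_W(X^s)$ for some $X^s$ with $\nf{X^s-U^s}\le\eb$;
\item every term, except possibly the last, is $W$-regular.
\end{enumerate}
Superscripts on $U$ are time indices, never inverses or powers.
\end{definition}

The constant sequence $Z,\dots,Z$ is a $t$-path for the zero matrix, and $g(Z,0)=0$. By Lemma~\ref{le:step}, any $t$-paths for $W$ and $W'$ with $t\ge0$ satisfy
\begin{equation}\label{eq:paths}
\df(U^t,U'^{\,t})\le2^{-t}\df(U^0,U'^{\,0})+(1-2^{-t})(2\rho+24\eb).
\end{equation}
Suppose that $W\in\Omega$, that $Y,\tilde X^0,\dots,\tilde X^t$ is a $t$-path, and that $e_F^t\le\eb$. Comparing with the constant path and using \eqref{eq:rho}, we get
\begin{equation}\label{eq:done}
\df(X^t,Z)\le\eb+\df(\tilde X^t,Z)\le2^{-t}\df(X^0,Z)+25\eb+6\sigma d,
\end{equation}
which is \eqref{eq:main}. It remains to show that paths are unlikely to lose regularity.

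\subsection{Regularity from symmetry and concentration}

\begin{lemma}\label{le:symmetry}
Fix $t\ge-1$ and $1\le i\le n$. Let $\cB_{t,i}$ be the set of $W\in\Omega$ that have a $t$-path with $g_i(U^t,W)>\ep$. Then $\PP(\cB_{t,i})\le2n^{-156}$.
\end{lemma}
\begin{proof}
Take any $t$-paths for $W,W'\in\Omega$, and call their last terms $U$ and $U'$. The initialization bound (Lemma~\ref{le:init} below) and \eqref{eq:paths} give $\df(U,U')\le2\rho+24\eb$. Choose $Q\in\od$ so that $H=U-U'Q$ has $\nf H=\df(U,U')$. For each $j$,
\[
|g_j(U,W)-g_j(U',W')|\le\nf{H_j-\bar H}+\nf{(\Delta H)_j}+\nf{((\Delta-\Delta')U')_j}.
\]
Since $\sum_j\nf{H_j-\bar H}^2\le\nf H^2$ and $\eb\le10^{-4}$, it follows that
\begin{equation}\label{eq:key}
\|g(U,W)-g(U',W')\|_2\le(1+\ep)\nf H+\rho\le4\rho+\ep/10 .
\end{equation}

Let $\cA_j$ be the set of $W\in\Omega$ that have a $t$-path with $g_j(U^t,W)\le\ep/2$. The sets $\cA_j$ and $\cB_{t,i}$ are semialgebraic, hence Borel. We now use \eqref{eq:key} twice.

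\emph{The set $\cA_i$ is at least half as likely as $\cB_{t,i}$.} Compare any $t$-path with the constant path. By \eqref{eq:key} and \eqref{eq:rho},
\[
\|g(U,W)\|_2\le0.012\sqrt n+0.005\le0.017\sqrt n<\frac\ep2\sqrt{\frac n2}.
\]
So at least $n/2$ coordinates of $g(U,W)$ are at most $\ep/2$. In particular, every $W\in\cB_{t,i}$ lies in at least $n/2$ of the sets $\cA_j$. Relabeling the $n$ blocks fixes $Z$, preserves $\Omega$ and the law of $W$, maps paths to paths, and permutes the coordinates of $g$. Thus all the $\cA_j$ have the same probability, and
\begin{equation}\label{eq:half}
\frac n2\,\PP(\cB_{t,i})\le\sum_{j=1}^n\PP(\cA_j)=n\,\PP(\cA_i).
\end{equation}

\emph{The two sets are far apart.} If $W\in\cB_{t,i}$ and $W'\in\cA_i$, the $i$-th coordinate in \eqref{eq:key} gives $\ep/2\le4\rho+\ep/10$. Hence $\rho\ge1/200$, and \eqref{eq:rho} gives $\nf{W-W'}\ge50\sqrt{\log n}$. By Gaussian concentration (Lemma~\ref{le:gauss}),
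\[
\min\{\PP(\cA_i),\PP(\cB_{t,i})\}\le e^{-2500(\log n)/16}\le n^{-156}.
\]
By \eqref{eq:half}, this minimum is at least $\frac12\PP(\cB_{t,i})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider the event that $W$ lies in $\Omega$ and in none of the sets $\cB_{t,i}$ with $-1\le t\le n^{10}$ and $1\le i\le n$. By Lemmas~\ref{le:gauss} and~\ref{le:symmetry}, it fails with probability at most
\[
2e^{-nd/4}+2n(n^{10}+2)n^{-156}\le2e^{-nd/4}+n^{-100}.
\]
On this event, the last term of every $t$-path with $t\le n^{10}$ is regular. The one-term sequence $Y$ is a $(-1)$-path. By induction, $Y,\tilde X^0,\dots,\tilde X^t$ is a $t$-path for every $t\le n^{10}$ up to which the accuracy criterion holds. Now \eqref{eq:done} applies.
\end{proof}

\subsection{Spectral initialization}
The bound on the first two terms of a path, used above, is deterministic.

\begin{lemma}\label{le:init}
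Let $W,W'\in\Omega$, and let $Y,Y'$ consist of top $d$ eigenvectors of $C,C'$, with $Y^\T Y=Y'^\T Y'=nI_d$. Then $\df(Y,Y')\le1.6\rho$. If $Y$ is $W$-regular and $Y'$ is $W'$-regular, then also $\df(\sgn Y,\sgn Y')\le2\rho$.
\end{lemma}
\begin{proof}
The first claim is a case of the Davis-Kahan theorem \cite{DK}, whose proof we recall. Let $\Pi=I_{nd}-YY^\T/n$, which commutes with $C$. By Weyl's inequality, each column $y$ of $Y'$ has eigenvalue $\lambda\ge1-\ep$, while the eigenvalues of $C$ on the range of $\Pi$ are at most $\ep$. Since $\Pi(C'-C)y=(\lambda I_{nd}-C)\Pi y$, summing squares over the columns gives $0.9\nf{\Pi Y'}\le\rho$. If $s_k\in[0,1]$ are the singular values of $Y^\T Y'/n$, then
\[
\df(Y,Y')^2=2n\sum_k(1-s_k)\le2n\sum_k(1-s_k^2)=2\nf{\Pi Y'}^2\le(1.6\rho)^2 .
\]

If $Y$ is regular, then $\|Y_i-Y_j\|\le2\ep$ for all $i,j$. For a unit vector $v$ we have $\sum_j\|Y_jv\|_2^2=n$, so $\|Y_jv\|_2\ge1$ for some $j$. Hence $\sigma_{\min}(Y_i)\ge1-2\ep=0.9$ for every $i$. The same holds for $Y'Q$ with $Q\in\od$. Applying Lemma~\ref{le:polar} to each block gives $\df(\sgn Y,\sgn Y')\le1.6\rho/0.9\le2\rho$.
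\end{proof}

\section{Discussion}
Leave-one-out proofs show that the iterates are stable when one row and column of the noise is deleted. The same computation gives stability under any change of the noise within $\Omega$, and for Gaussian noise this, together with symmetry, already controls every block. The Newton-Schulz iteration enters only through the bound $e_F^t\le\eb$. Theorem~\ref{th:main} therefore holds for any inexact retraction of that accuracy, even if its errors depend on $W$.

Our method has a limitation. It uses exchangeability of the nodes and dimension-free concentration of Lipschitz functions. Both hold in the model \eqref{eq:model} of \cite{PHCH}, but they can fail for general independent sub-Gaussian noise, which leave-one-out arguments can handle \cite{ZB}. We also do not improve the order $\sqrt n/d$ of the admissible noise level for large $d$.

\section{Technical lemmas}
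Both lemmas are standard, and we include their short proofs.

\begin{lemma}[\cite{Li}; see also {\cite[Lemma 4.6]{Ling}}]\label{le:polar}
For $M,M'\in\R^{d\times d}$,
\[
\big(\sigma_{\min}(M)+\sigma_{\min}(M')\big)\nf{\sgn M-\sgn M'}\le2\nf{M-M'}.
\]
\end{lemma}
\begin{proof}
Let $O=\sgn M$, $O'=\sgn M'$ and $D=O-O'$. Write $M=OP$ with $P$ symmetric and $P\succeq\sigma_{\min}(M)I_d$. Then
\[
\tr(M^\T D)=\tr\big(P(I_d-O^\T O')\big)=\tfrac12\tr(PD^\T D)\ge\tfrac12\sigma_{\min}(M)\nf D^2 .
\]
Likewise $-\tr(M'^\T D)\ge\frac12\sigma_{\min}(M')\nf D^2$. Add the two bounds and apply the Cauchy-Schwarz inequality.
\end{proof}

\begin{lemma}\label{le:gauss}
Let $W$ be the noise matrix in \eqref{eq:model}. If two Borel sets $\cA,\cB\subset\mathbb W$ are at Frobenius distance at least $r$, then $\min\{\PP(\cA),\PP(\cB)\}\le e^{-r^2/16}$. Moreover, $\PP(W\notin\Omega)\le2e^{-nd/4}$.
\end{lemma}
\begin{proof}
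An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u\ge0$ or more with probability at most $e^{-u^2/(2L^2)}$ \cite[Theorem 5.6]{BLM}. Each independent entry occurs twice in $W$. So every $f:\mathbb W\to\R$ that is $1$-Lipschitz for $\nf\cdot$ satisfies
\begin{equation}\label{eq:conc}
\PP\big(f(W)\ge\EE f(W)+u\big)\le e^{-u^2/4}.
\end{equation}
We may assume that $\cA$ is nonempty. Let $f$ be the distance to $\cA$, and take $u=r/2$. If $\EE f\le r/2$, then \eqref{eq:conc} bounds $\PP(\cB)$. Otherwise \eqref{eq:conc}, applied to $-f$, bounds $\PP(\cA)$.

An $N\times N$ GOE matrix with off-diagonal variance $1$ has $\EE\lambda_{\max}\le2\sqrt N$ \cite[Theorem II.11]{DS}. Adding independent GOE diagonal blocks to $W$ produces such a matrix with $N=nd$. Hence $\EE\lambda_{\max}(W)\le2\sqrt{nd}$ by Jensen's inequality, and the same holds for $-W$. Apply \eqref{eq:conc} to $\lambda_{\max}(\pm W)$ with $u=\sqrt{nd}$.
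\end{proof}

\section{Appendix: Proof of Lemma \ref{le:step}}\label{sec:appendix}
We have $(U-CU)_i=U_i-\bar U-(\Delta U)_i$, so regularity gives $\nf{(U-CU)_i}\le\ep$. Hence $\Phi_W(U)_i=U_i(I_d+N_i)$, where $N_i$ is skew-symmetric and $\nf{N_i}\le\ep$. Since $(I_d+N_i)^\T(I_d+N_i)=I_d+N_i^\T N_i$,
\begin{equation}\label{eq:sv}
\sigma_{\min}\big(\Phi_W(U)_i\big)\ge1 .
\end{equation}
The same statements hold for $U'$ and $W'$.

For any $V\in\R^{nd\times d}$ put
\[
H=U-V,\qquad K=CU-C'V,\qquad R=V-C'V .
\]
Then $U-CU=H-K+R$, and the definition of $\Phi$ gives
\begin{equation}\label{eq:identity}
\Phi_W(U)_i-\Phi_{W'}(V)_i=\big(H_i-\cP_{U_i}H_i\big)+\cP_{U_i}K_i+\tfrac12\big(H_iR_i^\T U_i+V_iR_i^\T H_i\big),
\end{equation}
where the last term equals $\cP_{V_i}R_i-\cP_{U_i}R_i$. Let $J_1,J_2,J_3$ be the Frobenius norms of the three terms on the right, each stacked over $i$. Because $\cP_{U_i}$ is an orthogonal projection, $J_1\le\nf H$ and $J_2\le\nf K$. We apply \eqref{eq:identity} twice.

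\subsection{The retraction error}
Take $V=X$, with $W$ in place of $W'$. Then $\nf H\le\eb$ and $\nf K=\nf{CH}\le(1+\ep)\eb$. Also $\|V_i\|\le2$ and $\nf{R_i}\le\ep+\nf H+\nf K\le2\ep$, so $J_3\le3\ep\eb$. Therefore
\begin{equation}\label{eq:near}
\nf{\Phi_W(X)-\Phi_W(U)}\le3\eb,\qquad\text{and so}\qquad\nf{\Phi_W(X)_i-U_i}\le\ep+3\eb .
\end{equation}
Lemma~\ref{le:polar} and \eqref{eq:sv} now give
\begin{equation}\label{eq:inexact}
\nf{\sgn\Phi_W(X)-\sgn\Phi_W(U)}\le6\eb .
\end{equation}
The same bound holds for $X',U',W'$.

\subsection{The exact step}
Take $V=U'Q$, with $Q\in\od$ chosen so that $\nf H=\df(U,U')$ and $V^\T U$ is symmetric. Then $V\in\odn$ is $W'$-regular. Regularity gives $\nf{U-ZU_1}\le2\ep\sqrt n$ and $\nf{V-ZV_1}\le2\ep\sqrt n$. By the triangle inequality for $\df$, we get $\nf H\le4\ep\sqrt n$. Thus $\nf{\bar H}\le4\ep$, and
\[
\nf{H_i}\le\nf{U_i-\bar U}+\nf{V_i-\bar V}+\nf{\bar H}\le6\ep .
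\]
\begin{itemize}
\item For $J_1$, the orthogonality of $U_i$ and $U_i-H_i$ gives $U_i^\T H_i+H_i^\T U_i=H_i^\T H_i$. As in \cite{PHCH}, it follows that $H_i-\cP_{U_i}H_i=\frac12U_iH_i^\T H_i$. Hence $J_1\le3\ep\nf H$.

\item For $J_2$, we first bound $Z^\T H$ (compare \cite[Lemma 4.5]{Ling}). Let $M=\frac12(U+V)=U-\frac12H$. Since $U^\T U=V^\T V$ and $V^\T U$ is symmetric, $M^\T H=0$. Also $\nf{ZU_1-M}\le2\ep\sqrt n+\frac12\nf H\le4\ep\sqrt n$. Therefore
\[
\nf{Z^\T H}=\nf{(ZU_1-M)^\T H}\le4\ep\sqrt n\,\nf H .
\]
As $K=\frac1nZZ^\T H+\Delta H+(\Delta-\Delta')V$ and $\|Z\|=\sqrt n$, we obtain $J_2\le5\ep\nf H+\rho$.

\item For $J_3$, regularity of $V$ gives $\nf{R_i}\le\ep$. Hence $J_3\le\ep\nf H$.
\end{itemize}
By \eqref{eq:sv}, all blocks of $\Phi_W(U)$ and of $\Phi_{W'}(V)=\Phi_{W'}(U')Q$ have $\sigma_{\min}\ge1$. By Lemma~\ref{le:polar}, applying $\sgn$ does not increase their distance, so
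\[
\df\big(\sgn\Phi_W(U),\,\sgn\Phi_{W'}(U')\big)\le J_1+J_2+J_3\le9\ep\,\df(U,U')+\rho .
\]
Since $9\ep\le\frac12$, adding \eqref{eq:inexact} and its primed version proves the lemma. \qed

\end{document}
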